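# A Chain of Stronger Formulations for the Generalized Minimum Spanning Tree Problem, and the Size Needed to Match Them

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feremans, Labbé and Laporte identified the strongest linear relaxation among eight formulations of the *Generalized Minimum Spanning Tree Problem*. For graphs with $n$ vertices and $k$ clusters, we extend their polytope to a chain $\mathcal P_1\supseteq\dots\supseteq\mathcal P_{k-1}$ ending at the convex hull of the trees. Each fixed level has polynomial size, and for $t\le k-4$ level $t+1$ is strictly stronger than level $t$ on some graph.

Let $M=\sum_{i\le t}\binom{k-1}{i}$ and fix $\varepsilon>0$. The strength of level $t$ can be reached with $M^{1+\varepsilon}n^{O(1)}$ inequalities. Conversely, once $t$ exceeds a constant depending on $\varepsilon$, there are graphs with $n\le M^\varepsilon$ on which every cost-independent linear program of that strength needs $M^{1-\varepsilon}$ inequalities. In particular, when cluster sizes are unrestricted, the convex hull has descriptions of size $(2+\varepsilon)^kn^{O(1)}$ but not of size $(2-\varepsilon)^kn^{O(1)}$.

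**Keywords:** generalized spanning trees, extended formulations, extension complexity.

## 1 Introduction

This article studies how far the linear relaxations of the *Generalized Minimum Spanning Tree Problem* (GMSTP) can be strengthened, and at what price in size. An instance is a graph $G=(V,E)$ whose $n$ vertices are divided into clusters $V_1,\dots,V_k$, where $k\ge2$. Any two vertices $i,j$ in different clusters are joined by an edge of cost $c_{ij}$. A *generalized spanning tree* (GST) is a tree with exactly one vertex in every cluster, and a cheapest GST is sought.

Myung, Lee and Tcha [18] proved the problem $NP$-hard and gave four formulations. Feremans, Labbé and Laporte [4] added four more. They showed that *mflow*, *fcut*, *ucsub* and *dcsub* have the same polytope, and that it lies strictly inside the other four. Further valid inequalities were found in [5, 6].

We extend this comparison down to the convex hull, and to all linear programs whose constraints do not depend on the costs. Formulation *mflow* routes one commodity at a time. Routing every group of $t$ commodities jointly gives a polytope $\mathcal P_t$. With

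$$M=M(k,t)=\sum_{i=0}^t\binom{k-1}{i},$$

our results are as follows.

* $\mathcal P_1$ is the best polytope of [4], and $\mathcal P_{k-1}$ is the convex hull. For $t\le k-4$, the inclusion $\mathcal P_{t+1}\subseteq\mathcal P_t$ is strict on some graph.
* For fixed $\varepsilon>0$, some relaxation of size $M^{1+\varepsilon}n^{O(1)}$ is at least as strong as $\mathcal P_t$.
* Whenever $t_0(\varepsilon)\le t\le k-1$, there is a graph with $n\le M^\varepsilon$ on which no relaxation of size below $M^{1-\varepsilon}$ matches the bounds of $\mathcal P_t$, whatever variables it uses.

The last statement is the main contribution. It needs no complexity assumption. It gives the exponent $(1-\varepsilon)t$ of $k$ at large fixed levels, and the base 2 at the last level.

The constructions adapt ideas from the Steiner tree problem. Joint flows were used there by Polzin and Vahdati Daneshmand [19] and by Filipecki and Van Vyve [7]. Our flow equations express the recursion of Dreyfus and Wagner [2] in the manner of Martin, Rardin and Campbell [17]; see also [3, 21]. Fuchs et al. [10] lowered the base of that recursion from 3 to $2+\varepsilon$.

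Exponential lower bounds for other polytopes are due to Fiorini et al. [8] and Rothvoss [20]. Fiorini and Pashkovich [9] reached base 2 for bipartite matchings within the restricted class of uncapacitated flow formulations. Closest to our result are [1, 16], which show that the Sherali–Adams hierarchy is about as strong as arbitrary linear programs for constraint satisfaction, and the size bounds of Hajiaghayi and Yun [14] for directed Steiner trees. These three works lose at least a constant factor in the exponent. We know of no earlier tight exponent for the GMSTP.

Section 2 fixes the notation. The chain is built in Section 3 and compressed in Section 4. Section 5 reduces the lower bound to one inequality, which is proved for low levels in Section 6 and for high levels in Section 7. Section 8 concludes.

## 2 Notations

Let $K'=\{2,\dots,k\}$, and let $A$ contain both orientations of every edge. The sets of arcs entering and leaving $i$ are $\delta^-(i)$ and $\delta^+(i)$. As in [4], variables $x$, $y$ and $w$ are attached to edges, vertices and arcs, and an expression such as $y(V_l)$ denotes a sum. A GST oriented away from $V_1$ satisfies

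$$
\begin{aligned}
y(V_l)&=1 &&(1\le l\le k), &&(1)\\
w_{ij}+w_{ji}&=x_{ij} &&(\{i,j\}\in E), &&(2)\\
w(\delta^-(i))&=y_i\,\mathbf 1[i\notin V_1] &&(i\in V), &&(3)\\
0\le x,y,w&\le1. && &&(4)
\end{aligned}
$$

We write $\mathcal P_{GST}$ for the convex hull of the vectors $(x,y)$ of GSTs. A *relaxation* is a linear system in $x$, $y$ and any additional variables whose projection contains $\mathcal P_{GST}$. It may depend on $G$ but not on $c$. Its *size* is its number of inequalities, sign constraints included. Its *bound* for $c$ is the infimum of $cx$ over its solutions.

Logarithms are binary, $[N]=\{1,\dots,N\}$, and $H$ is the binary entropy function. We use the standard estimates $\sum_{i\le\sigma N}\binom Ni\le2^{H(\sigma)N}$ for $\sigma\le1/2$, and

$$\max\{2^t,((k-1)/t)^t\}\le M\le(3k/t)^t.$$

In particular, $k=M^{o(1)}$ as $t\to\infty$, uniformly in $k>t$.

## 3 A chain of formulations based on joint flows

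For a nonempty $T\subseteq K'$, we let the commodities of $T$ leave $V_1$ as one packet, which may split along the way. For $\emptyset\ne S\subseteq T$, the variable $f^S_{ij}\ge0$ is the flow of packet $S$ on arc $(i,j)$. For each unordered pair of disjoint nonempty sets $S,S'\subseteq T$, the variable $g_i^{\{S,S'\}}\ge0$ is the amount of $S\cup S'$ split into $S$ and $S'$ at $i$. The supply and demand of $S$ at a vertex $i\in V_l$ are

$$s_i^S=y_i\mathbf 1[l=1,\ S=T]+\sum_{S'}g_i^{\{S,S'\}},\qquad d_i^S=y_i\mathbf 1[S=\{l\}]+\sum_{\{S',S''\}:\,S'\cup S''=S}g_i^{\{S',S''\}}.$$

***Joint flow formulation of level $t$ (jflow)***

Impose (1)–(4) and, with separate variables $f,g$ for every $T\subseteq K'$ of cardinality $t$,

$$
\begin{aligned}
f^S(\delta^+(i))-f^S(\delta^-(i))&=s_i^S-d_i^S &&(i\in V,\ \emptyset\ne S\subseteq T), &&(5)\\
\textstyle\sum_S f^S_{ij}&\le w_{ij} &&((i,j)\in A). &&(6)
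\end{aligned}
$$

Let $\mathcal P_t$ be its projection on $(x,y)$. The size of *jflow* is $O\big(\binom{k-1}{t}(2^t|E|+3^tn)\big)$, which is $O(k^t|E|)$ for fixed $t$.

To interpret these constraints, define a *$T$-routing* as a finite rooted tree whose nodes are mapped to $V$, not necessarily injectively, as follows. The root is mapped into $V_1$, every parent–child pair is mapped to an arc, and for each $l\in T$ one node mapped into $V_l$ carries the mark $l$. The *load* $u_{ij}$ counts the parent–child pairs mapped to $(i,j)$.

We say that $(w,y)$ *supports* $T$ if there is a random $T$-routing with $\mathbb Eu\le w$ in which the image of the root, and of each marked node, has distribution $y$ on its cluster.

**Lemma 1.** Let $(x,y,w)$ satisfy (1)–(4).

a) Constraints (5) and (6) have a solution for $T$ if and only if $(w,y)$ supports $T$.

b) In a random routing showing that $T$ is supported, almost surely exactly one node is mapped into $V_l$ for each $l\in T\cup\{1\}$. Moreover, $\mathbb Eu=w$ on all arcs entering these clusters.

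**Proof.**

a) Decompose each $f^S$ into cycles, which we discard, and paths, possibly of length zero. Do this so that weight $s_i^S$ starts at $i$ and weight $d_i^S$ ends at $i$.

Create packet $T$ at $i\in V_1$ with probability $y_i$. A packet $S$ created at $i$ follows one of its paths from $i$, chosen in proportion to weight, and creates a new tree node at each step. At the end of the path, a singleton packet marks its node. A larger packet is split with probabilities proportional to the variables $g$. By downward induction on $|S|$, packet $S$ is created at $i$ with probability $s_i^S$. Every path is therefore used with probability equal to its weight, which gives the required loads and distributions.

Conversely, label each arc of a routing by the set of marks at or below its head, and send one unit of that packet along it if the label is nonempty. At each node, successive splits turn the incoming label ($T$ at the root) into the outgoing labels and the node's own mark. Taking expectations gives (5) and (6).

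b) Arcs entering $V_1$ have no load by (3). For $i\in V_l$ with $l\in T$, the marked node alone contributes $y_i$ to $\mathbb Eu(\delta^-(i))$, while $\mathbb Eu(\delta^-(i))\le w(\delta^-(i))=y_i$. Both claims follow. ∎

**Proposition 2.** $\mathcal P_{GST}=\mathcal P_{k-1}\subseteq\dots\subseteq\mathcal P_2\subseteq\mathcal P_1=\mathcal P_{mflow}$.

**Proof.** Erasing marks shows that every nonempty subset of a supported set is supported, so the polytopes are nested. An oriented GST is a $K'$-routing, so $\mathcal P_{GST}\subseteq\mathcal P_{k-1}$. Conversely, Lemma 1b with $T=K'$ expresses $(w,y)$ as an average of oriented GSTs.

For $t=1$, constraints (5) and (6) are the flow constraints of *mflow*. The only difference is that *mflow* has $w(\delta^-(V_1))=0$ and $w(\delta^-(V_l))\le1$ for $l\in K'$ in place of (3). These follow from (1) and (3). In the other direction, the flows force $w(\delta^-(i))\ge y_i$ for $i\notin V_1$, and summing over a cluster gives equality. ∎

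**Proposition 3.** If $1\le t\le k-4$, then $\mathcal P_{t+1}\ne\mathcal P_t$ for some graph with $k$ clusters.

**Proof.** Let $N=t+1$. The cluster $V_1$ has a vertex for each subset of $[N]$ whose cardinality differs from $N$ modulo 2. A second cluster $W$ has a vertex for each even subset. Write $X_v$ for the set belonging to $v\in V_1\cup W$. All other clusters are singletons: a hub, the elements of $[N]$, and $k-N-3$ spare vertices.

For $v\in V_1\cup W$, put $y_v=2^{1-N}$. Put $w=2^{1-N}$ on the arcs from $V_1$ to the hub, from the hub to $W$, and from each $v$ to the elements of $X_v$. Put $w=1$ on the arcs from the hub to the spare vertices, and $w=0$ elsewhere. Each element lies in half of the sets of either parity, so this defines a solution of (1)–(4).

a) *The point lies in $\mathcal P_t$.* Any set of $t$ clusters misses some element $e_0$. Divide $[N]\setminus\{e_0\}$ uniformly at random into two labeled parts. Add $e_0$ to each part if needed to obtain a set of $V_1$ and a set of $W$, respectively. Both resulting vertices are uniformly distributed. Join them through the hub, attach the spare vertices to the hub, and attach each $e\ne e_0$ to the vertex of its part. This routing satisfies $\mathbb Eu\le w$.

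b) *The point does not lie in $\mathcal P_{t+1}$.* The vector $w$ is determined by $(x,y)$, as one sees by applying (3) to $V_1$, then to the hub, then to $W$. Suppose that the $N$ element clusters are supported, and let $n_v$ count the nodes mapped to $v\in V_1\cup W$. Then $\mathbb En_v\le y_v$. For $e\in X_v$, Lemma 1b gives $u_{ve}\le n_v$ and $\mathbb Eu_{ve}=y_v$. Hence $u_{ve}=n_v$ almost surely, and $N=\sum_vn_v|X_v|$. Exactly one node is mapped into $V_1$, so the right-hand side has the wrong parity. ∎

## 4 A smaller formulation based on tree traversals

The factor $3^t$ in the size of *jflow* can be almost entirely removed, at the price of a higher power of $n$. We first treat a single set of commodities.

**Lemma 4.** Fix an integer $h\ge1$, and let $T\subseteq K'$ have $s\ge1$ elements. There is a relaxation of size $O(2^{(1+H(2^{-h}))s}n^{h+3})$ which contains (1)–(4), is satisfied by every oriented GST, and whose solutions all support $T$.

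**Proof.** Call a nonempty subset of $T$ *small* if it has at most $s_0=\lceil s/2^h\rceil$ elements. The number of small sets is $L\le(s+1)2^{H(2^{-h})s}$.

Build a network whose states consist of a set $R\subseteq T$ and a stack of between 1 and $h+1$ vertices. If $R\ne\emptyset$ and $i$ is on top of the stack, the transitions are:

* *move*: replace $i$ by $j$, where $(i,j)\in A$;
* *copy* or *return*: duplicate or delete the top entry, within the limits on the stack height;
* *release*: remove a small subset $S$ from $R$.

The state $(T;i)$ has supply $y_i$ for $i\in V_1$, and the states with $R=\emptyset$ are sinks. Introduce a nonnegative flow in this network. Keep (5) and the variables $f,g$ for small packets only. In $s_i^S$, replace the first term by the total flow releasing $S$ with $i$ on top. To the left-hand side of (6), add the total flow on moves from $i$ to $j$. Together with (1)–(4), this system has size $O(2^sLn^{h+2})$.

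Given a solution, decompose the network flow into paths and cycles. Cycles contain no release and can be discarded. Draw a path according to its weight, and regard the stack entries as tree nodes, each move creating a child. The releases partition $T$ into packets placed at these nodes. Continuing with these packets as in Lemma 1a shows that $T$ is supported.

Now take an oriented GST. We claim that a subtree with at most $2^as_0$ marks can be served with $a$ additional stack positions, using each arc at most once. If $a=0$, release its marks, if any, as one packet and route it as in Lemma 1a. If $a>0$, first release the mark of its root, if any. Set aside a child whose subtree has the most marks. Every other child has at most $2^{a-1}s_0$ marks in its subtree, and is served by a copy, a move, a recursive call with $a-1$, and a return. Finally, move to the child set aside and continue with the same $a$. The claim follows by induction on the height of the subtree. Apply it to the whole tree with $a=h$, stopping when $R$ is empty. ∎

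**Proposition 5.** For every $\varepsilon>0$ there is a constant $C$ such that, for all $G$ and $1\le t\le k-1$, some relaxation of size at most $CM^{1+\varepsilon}n^C$ has its projection inside $\mathcal P_t$.

**Proof.** Choose $h$ with $H(2^{-h})\le\varepsilon/2$, and let $s=\min\{2t,k-1\}$. Then $2^{H(2^{-h})s}\le M^\varepsilon$. It suffices to impose the system of Lemma 4, with common variables $x,y,w$, for a family of $s$-subsets of $K'$ that covers all $t$-subsets.

If $s=k-1$, one set is enough, and $2^s\le2M$. Otherwise, a random $2t$-subset contains a given $t$-subset with probability $\theta=\binom{2t}t/\binom{k-1}t$. Taking $\lceil k/\theta\rceil$ independent subsets leaves some $t$-subset uncovered with probability at most $2^k\exp(-k)<1$. Since $\binom{2t}{t}\ge4^t/(2t+1)$, we have $2^s\lceil k/\theta\rceil=O(k^2M)$. In both cases the total size is $O(M^{1+\varepsilon}n^{h+5})$. ∎

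## 5 A family of cost vectors based on congruences

We now build costs on which $\mathcal P_t$ is hard to match. They play the role of the odd sets in Rothvoss's bound for matchings [20].

Let $m\ge3$, let $p$ be a prime, and let $N=k-1-2m$ and $1\le s\le t-2m$. A *test* consists of a random map $\pi:[N]\to[m]$ and an independent random pair $(T,\alpha)$, where $T\subseteq[N]$, $|T|=s$ and $\alpha\in\mathbb Z_p^T$. Given $(T,\alpha)$, draw $\beta\in\mathbb Z_p^m$ uniformly subject to

$$\sum_{j=1}^m\beta_j+\sum_{e\in T}\alpha_e=1.\tag{7}$$

Put $z_j(X)=\beta_j+\sum_{e\in X\cap T}\alpha_e$ for $X\subseteq[N]$. Let $z$ be the vector with coordinates $z_j=z_j(\pi^{-1}(j))$, and let $|z|$ be its number of nonzero coordinates.

The graph of the test has singleton clusters for a root (this is $V_1$), for the elements of $[N]$, and for $m$ vertices $o_1,\dots,o_m$. For each $j\in[m]$ it also has a cluster $W_j$, with a vertex $(j,X)$ for every possible value $X$ of $\pi^{-1}(j)$. Each triple $(T,\alpha,\beta)$ defines a cost vector:

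* the edges from $(j,X)$ to the root and to the elements of $X$ cost 0;
* the edge from $(j,X)$ to $o_j$ costs $|X\cap T|+\mathbf 1[z_j(X)\ne0]$;
* all other edges cost $s+1$.

Joining each $(j,\pi^{-1}(j))$ to the root, to $o_j$ and to its elements gives a GST of cost $s+|z|$. This tree depends on $\pi$ only.

**Lemma 6.** For each of these cost vectors, $cx\ge s+1$ on $\mathcal P_t$.

**Proof.** Take a random routing for the $s+2m\le t$ clusters given by $T$, the $W_j$ and the $o_j$. By Lemma 1b, it has a single node in $W_j$, say at $(j,X_j)$. It suffices to show that the routing costs at least $s+1$.

This is clear if it uses an edge of the third kind. Otherwise the parent of $o_j$ is $(j,X_j)$, and the sets $X_j$ cover $T$. If they overlap on $T$, then $\sum_j|X_j\cap T|\ge s+1$. If they partition $T$, then $\sum_jz_j(X_j)=1$ by (7), so some $z_j(X_j)$ is nonzero. ∎

Following the use of signed densities in [1, 16], and the truncation of parity characters in [13], let $\omega=\exp(2\pi\mathrm i/p)$ and

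$$D(z)=\sum_{\lambda\in\mathcal L}\omega^{\lambda\cdot z},\qquad\mathcal L=\{\lambda\in\mathbb Z_p^m:\lambda\text{ has more than }m/2\text{ zero coordinates}\}.$$

The function $D$ is real because $\mathcal L=-\mathcal L$, and $|D|\le p^m$.

**Lemma 7.**

a) $\mathbb E[D(z)]=1$ and $\mathbb E[D(z)|z|]=0$.

b) Let $B\subseteq[m]$ with $|B|>m/2$, and let $\mathcal L_B$ consist of the $\lambda\in\mathcal L$ that are not constant on $B$. Then $D(z)\ge\sum_{\lambda\in\mathcal L_B}\omega^{\lambda\cdot z}$ for every $z$.

**Proof.**

a) The vector $z$ is uniform subject to $\sum_jz_j=1$. Thus $\mathbb E\omega^{\lambda\cdot z}=0$ unless $\lambda$ is constant. The only constant member of $\mathcal L$ is 0, so $\mathbb ED=1$.

Next, write $\mathbf 1[z_j=0]=p^{-1}\sum_{\theta\in\mathbb Z_p}\omega^{\theta z_j}$. Every $\lambda\in\mathcal L$ has a zero outside coordinate $j$. Adding $\theta$ to $\lambda_j$ therefore makes $\lambda$ constant only if it makes it zero, and for each $\theta$ this happens for exactly one $\lambda\in\mathcal L$. Hence $\mathbb E[D\,\mathbf 1[z_j=0]]=1$ for every $j$, which gives the second identity.

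b) The members of $\mathcal L\setminus\mathcal L_B$ are exactly the vectors vanishing on $B$. Their contribution to $D$ is $\prod_{j\notin B}(p\,\mathbf 1[z_j=0])\ge0$. ∎

We say that a test has *error* $\xi>0$ if all functions $a(T,\alpha,\beta)$ and $b(\pi)$ with values in $[0,1]$ satisfy

$$\mathbb E[a\,b\,D(z)]\ge-\frac1{4m}\,\mathbb Ea\,\mathbb Eb-\xi.\tag{8}$$

**Proposition 8.** Suppose that a test has error $\xi$, and that a relaxation of size $R$ has bound at least $s+\frac12$ for all its cost vectors. Then $R+1\ge1/(4m\xi)$.

**Proof.** We use the factorization argument of Yannakakis [22]. By linear programming duality, on the feasible set $cx-s-\frac12$ is a nonnegative combination of the $R$ slacks and the constant 1. For each $\pi$, fix a feasible point projecting to its tree. Evaluation at these points gives

$$|z|-\tfrac12=\sum_{i=0}^Ra_i(T,\alpha,\beta)\,b_i(\pi),\qquad a_i,b_i\ge0.$$

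Delete the terms with $b_i\equiv0$ and scale the others so that $\max b_i=1$. Then $a_i\le m$, and $\sum_i\mathbb Ea_i\,\mathbb Eb_i\le m$ by independence. Multiply by $D$ and take expectations. Lemma 7a and (8), applied to $a_i/m$ and $b_i$, give $-\frac12\ge-\frac14-(R+1)m\xi$. ∎

## 6 A lower bound for the low levels

When $t$ is small compared with $k$, the difficulty for a relaxation comes from the number of possible sets $T$. We need the density-restoring partition of Göös et al. [11, 12], whose short proof we include.

**Lemma 9.** Let $\Omega$ be finite, $\theta>1$ and $a:\Omega^s\to[0,1]$. Put $\mu(Z)=|\Omega|^{-s}\sum_{v\in Z}a(v)$. The support of $a$ can be partitioned into pieces $Z$, each constant on a set $F_Z$ of coordinates, so that:

a) under $\mu$ conditioned on $Z$, the coordinates in any $U\subseteq[s]\setminus F_Z$ take each value with probability at most $(\theta/|\Omega|)^{|U|}$;

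b) for every $r$, the pieces with $|F_Z|\ge r$ have total measure at most $\theta^{-r}$.

**Proof.** Let $Y$ be the part of the support not yet assigned. Choose an inclusionwise maximal $F$ such that fixing some value on $F$ defines a subset $Z\subseteq Y$ with $\mu(Z)\ge(\theta/|\Omega|)^{|F|}\mu(Y)$. Such an $F$ exists because the empty set qualifies. Remove $Z$ and repeat.

Maximality gives a). Since $\mu(Z)\le|\Omega|^{-|F|}$, we have $\mu(Y)\le\theta^{-|F|}$. Applying this at the first step with $|F|\ge r$ gives b). ∎

**Proposition 10.** For every $\varepsilon\in(0,1)$ there is $\tau\in(0,1)$ with the following property. If $t$ is large enough in terms of $\varepsilon$ and $t\le\tau k$, then some test has $n\le M^\varepsilon$ and error $M^{\varepsilon-1}/(8m)$.

**Proof.**

a) *The test.* Let $\gamma=\varepsilon/5$, and let $d$ be a power of two with $2^{1-d}\le\gamma/2$. Put $\ell=\lceil2/\gamma^2\rceil$ and $m=\lceil2\ell d/\gamma\rceil$. Let $s$ be the largest multiple of $m^d$ not exceeding $t-2m$, and let $q$ be the largest power of two with $sq\le N$.

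For large $t$ we have $s\ge(1-\gamma/2)t$ and $q\ge k/(4t)\ge1/(4\tau)$. By choosing $\tau$ small, we may assume that $q$ exceeds any constant depending on $\varepsilon$. In particular $d$ divides $q$. Since $q^s\le\binom Ns$ and $M\le(12q)^t$, we also get

$$M^{1-\gamma}\le q^s\le M.$$

Select $s$ disjoint subsets of $[N]$, called *slots*, each identified with the field $\mathbb F_q$. Attach to each slot a tuple in $[m]^d$, using all tuples equally often. Fix a map $\varphi:\mathbb F_q\to[d]$ with fibers of equal size. For each slot $\sigma$, independently draw a uniform polynomial $h_\sigma$ over $\mathbb F_q$ of degree less than $2\ell$. The map $\pi$ sends element $v$ of slot $\sigma$ to entry number $\varphi(h_\sigma(v))$ of the slot's tuple. Elements outside the slots are sent to 1.

The set $T$ contains one uniform element $e_\sigma$ of each slot, chosen independently. We take $p=2$ and $\alpha\equiv1$.

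An index $j$ occurs in the tuples of at most $ds/m$ slots, so $|W_j|\le q^{2\ell ds/m}\le M^\gamma$. Thus $n\le k+mM^\gamma\le M^\varepsilon$ for large $t$.

b) *Decomposition.* Here $\beta$ is independent of $T$, so it suffices to prove (8) for fixed $\beta$. We regard $a$ as a function of $e=(e_\sigma)$ and $b$ as a function of $h=(h_\sigma)$.

Apply Lemma 9 to $a$ with $\theta=q^{1-\gamma}$, and discard the pieces with $|F_Z|\ge(1-2\gamma)s$. Apply it to $b$ with $\theta=q^{1/\gamma}$, and discard the pieces with $|F_Z|\ge\gamma s$. The discarded pieces contribute at least $-2^{m+1}q^{-(1-3\gamma)s}$ to $\mathbb E[abD]$.

Fix a remaining piece on each side, and let $\mathbb E'$ refer to the product of the two conditional measures. More than $\gamma s$ slots are *free*, meaning that they lie in neither of the two sets $F_Z$. Call a tuple *rich* if it is attached to at least $\gamma s/(2m^d)$ free slots. More than a fraction $\gamma/2$ of the tuples are rich.

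Link two indices of $[m]$ when they occur in a common rich tuple. If every component had at most $m/2$ indices, there would be at most $m(m/2)^{d-1}\le\gamma m^d/2$ rich tuples. Hence some component $B$ has $|B|>m/2$.

c) *The characters in $\mathcal L_B$.* Fix $\lambda\in\mathcal L_B$, and let $S$ be the set of free slots on whose tuple $\lambda$ is not constant. Since $B$ is connected, $\lambda$ is nonconstant on some rich tuple, so $|S|\ge\gamma s/(2m^d)$.

Up to a constant sign, $(-1)^{\lambda\cdot z}$ is the product over all slots of $(-1)^{\lambda_{\pi(e_\sigma)}}$. On our pair of pieces, each factor outside $S$ depends on $e$ alone or on $h$ alone. Therefore

$$(-1)^{\lambda\cdot z}=\chi(e)\chi'(h)\prod_{\sigma\in S}\big(\rho_\sigma+\psi_\sigma(e_\sigma,h_\sigma)\big).\tag{9}$$

Here $\chi$ and $\chi'$ are signs, and $\rho_\sigma$ is the average of $(-1)^{\lambda_j}$ over the entries $j$ of the tuple, so that $|\rho_\sigma|\le1-2/d$. For uniform $h_\sigma$, the variables $\psi_\sigma(v,h_\sigma)$, $v\in\mathbb F_q$, are centered, bounded by 2 and $2\ell$-wise independent.

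The Marcinkiewicz–Zygmund inequality gives a constant $C_\ell$ such that $\|\sum_vr_v\psi_v\|_{2\ell}\le C_\ell(\sum_vr_v^2)^{1/2}$ for real $r_v$ and independent centered $\psi_v$ bounded by 2. Only moments of order $2\ell$ are involved, so $2\ell$-wise independence suffices. For $U\subseteq S$ and real coefficients $\nu$, it follows that under uniform $h$

$$\Phi(h)=\sum_{v\in\mathbb F_q^U}\nu(v)\prod_{\sigma\in U}\psi_\sigma(v_\sigma,h_\sigma)\quad\text{satisfies}\quad\|\Phi\|_{2\ell}\le C_\ell^{|U|}\Big(\sum_v\nu(v)^2\Big)^{1/2}.$$

Indeed, apply the inequality to one slot with the others fixed, use $\|\sum_v\Phi_v^2\|_\ell\le\sum_v\|\Phi_v\|_{2\ell}^2$ for the resulting coefficients $\Phi_v$, and induct on $|U|$.

Take $\nu(v)=\mathbb E'[\chi(e)\mathbf 1[e_U=v]]$. We have $\sum_v|\nu(v)|\le1$, and $|\nu(v)|\le q^{-\gamma|U|}$ by Lemma 9a, so $\sum_v\nu(v)^2\le q^{-\gamma|U|}$. By the same lemma, the conditional law of $h_U$ is at most $q^{|U|/\gamma}$ times the uniform law. Hence

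$$\Big|\mathbb E'\Big[\chi\chi'\prod_{\sigma\in U}\psi_\sigma\Big]\Big|\le(\mathbb E'\Phi^{2\ell})^{1/(2\ell)}\le\big(C_\ell\,q^{1/(2\ell\gamma)-\gamma/2}\big)^{|U|}\le d^{-|U|}.$$

The last step holds for large $q$ because $1/(2\ell\gamma)\le\gamma/4$. Expanding (9) now gives $|\mathbb E'(-1)^{\lambda\cdot z}|\le(1-1/d)^{|S|}$.

d) *Summation.* By Lemma 7b, $\mathbb E'D\ge-2^m(1-1/d)^{\gamma s/(2m^d)}$, which is at least $-1/(4m)$ for large $t$. Summing over the pairs of pieces proves (8) with

$$\xi=2^{m+1}q^{-(1-3\gamma)s}\le2^{m+1}M^{4\gamma-1}.$$

This is at most $M^{\varepsilon-1}/(8m)$ for large $t$. ∎

## 7 A lower bound for the high levels

When $t$ is proportional to $k$, the slots are too small for the preceding argument. We use random weights modulo a large prime instead. The counting step in the next proof is a form of the generalized Sauer lemma [15].

**Lemma 11.** For every $m\ge2$ and $\gamma>0$ there are a prime $p$ and a sequence $\kappa_N\to0$ with the following property. Let $|T|\le N$, let $\Lambda\subseteq\mathbb Z_p$ have at most $m$ elements, and let $\nu:\Lambda^T\to[0,2^{-\gamma N}]$ have total mass at most 1. Then $\hat\nu(\alpha)=\sum_v\nu(v)\omega^{\alpha\cdot v}$ satisfies $|\hat\nu(\alpha)|\le\kappa_N$ for all but a fraction $2^{-N}$ of the $\alpha\in\mathbb Z_p^T$.

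**Proof.** A *pattern* is a set $I\subseteq T$ together with a two-element set $\Lambda_e\subseteq\Lambda$ for each $e\in I$. A set $Y\subseteq\Lambda^T$ *realizes* the pattern if its restriction to $I$ contains $\prod_{e\in I}\Lambda_e$.

Every $Y$ realizes at least $|Y|$ patterns. This is clear for $T=\emptyset$. Otherwise, split $Y$ according to the value of one coordinate. A pattern on the other coordinates that is realized by exactly $r\ge1$ of the parts yields $1+\binom r2\ge r$ patterns realized by $Y$. The assertion follows by induction.

Choose $\sigma\in(0,1/2)$ with $H(\sigma)+2\sigma\log m\le\gamma/2$. At most $2^{\gamma N/2}$ patterns have $|I|\le\sigma N$. Any larger set $Y$ therefore contains a *cube*, by which we mean a subset restricting bijectively onto $\prod_{e\in I}\Lambda_e$ for a pattern with $|I|>\sigma N$.

While the support of $\nu$ has more than $2^{\gamma N/2}$ points, subtract the largest possible multiple of the uniform distribution on a cube in the support. Each step shrinks the support. We obtain $\nu=\nu_0+\nu_1$, where $\nu_0$ has mass at most $2^{-\gamma N/2}$, and $\nu_1$ is a nonnegative combination of uniform distributions on cubes with total weight at most 1.

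Take an integer $\ell\ge2^{4/\sigma}$ and a prime $p>\ell$. If $\eta$ is uniform on a cube, orthogonality of characters gives

$$\mathbb E_\alpha|\hat\eta(\alpha)|^{2\ell}=\Pr[v_1+\dots+v_\ell=v_{\ell+1}+\dots+v_{2\ell}],$$

where the $v_i$ are independent with law $\eta$. Since $p>\ell$, equality in a coordinate $e\in I$ requires both sides to use each value of $\Lambda_e$ equally often. These events are independent over $e\in I$, and each has probability $\binom{2\ell}\ell4^{-\ell}\le\ell^{-1/2}$. The moment is thus at most $\ell^{-\sigma N/2}\le2^{-2N}$.

By convexity the same bound holds for $\hat\nu_1$. Markov's inequality proves the lemma with $\kappa_N=2^{-\gamma N/2}+2^{-N/(2\ell)}$. ∎

**Proposition 12.** Let $\varepsilon,\tau\in(0,1)$. If $t$ is large enough in terms of $\varepsilon$ and $\tau$, and $\tau k\le t\le k-1$, then some test has $n\le M^\varepsilon$ and error $M^{\varepsilon-1}/(8m)$.

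**Proof.**

a) *The test.* Put $\zeta=\varepsilon\tau/4$, so that $2^{\zeta k}\le M^{\varepsilon/4}$. Choose $m\ge4$ with $H(2/m)\le\zeta$, put $\gamma=\zeta/m^2$, and take $p$ from Lemma 11. Let $s=\min\{t-2m,\lfloor N/2\rfloor\}$. Consecutive binomial coefficients differ by a factor of at most $N$, so

$$M\le2^{2m}\sum_{i\le t}\binom Ni\le2^{2m}(N+1)N^{2m}\binom Ns.\tag{10}$$

Draw $T$ uniformly among the $s$-subsets of $[N]$, and $\alpha$ uniformly in $\mathbb Z_p^T$. Draw $\pi$ uniformly among the maps whose fibers have at most $2N/m$ elements. Then $n\le k+m2^{\zeta N}\le M^\varepsilon$ for large $t$.

Let $a,b$ be as in (8), with $b\not\equiv0$. Extend $b$ by zero to all maps $[N]\to[m]$. Write $\mathbb E_0$ for expectation when $\pi$ is uniform over all these maps, and put $\mu(Z)=\mathbb E_0[b\mathbf 1_Z]$.

Given $T$ and a partition $P$ of $[m]$, a *$P$-cell* is a set of maps obtained by prescribing, for every $e\in T$, the block of $P$ containing $\pi(e)$. Call $T$ *exposed* if some partition whose blocks all have size at most $m/2$ has a cell $Z_T$ with $\mu(Z_T)\ge2^{-\gamma mN}\mathbb E_0b$.

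b) *Few sets are exposed.* Let $\mathcal T$ be the family of exposed sets, with one cell $Z_T$ chosen for each. Let $J(\pi)$ count the $T\in\mathcal T$ with $\pi\in Z_T$. Jensen's inequality for the probability measure $\mu/\mathbb E_0b$ gives the first inequality in

$$(2^{-\gamma mN}|\mathcal T|)^m\,\mathbb E_0b\le\mathbb E_0[bJ^m]\le\sum_{T_1,\dots,T_m\in\mathcal T}2^{-|T_1\cup\dots\cup T_m|}.$$

The second holds because $b\le1$ and each cell allows at most half of the values in each coordinate it constrains.

In every $m$-tuple, some $T_i$ has at most $N/m$ elements outside the union $U$ of the others. Given $i$ and the other sets, there are at most $2^{|U|+H(1/m)N}$ such choices of $T_i$, and each contributes at most $2^{-|U|}$. The sum is therefore at most $m|\mathcal T|^{m-1}2^{\zeta N}$. Since $\gamma m^2=\zeta$,

$$|\mathcal T|\,\mathbb E_0b\le m2^{2\zeta N}\le mM^{\varepsilon/2}.\tag{11}$$

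c) *Sets that are not exposed.* Fix such a $T$. Assign to each map $\pi$ a pair $(P,Z)$ maximizing $2^{\gamma N|P|}\mu(Z)$, where $Z$ is the $P$-cell of $\pi$ and $|P|$ is the number of blocks. Let $Z^*\subseteq Z$ be the set of maps assigned to $(P,Z)$, and suppose it is nonempty.

Comparison with the one-block partition gives $\mu(Z)\ge2^{-\gamma mN}\mathbb E_0b$. As $T$ is not exposed, $P$ has a block $B$ with $|B|>m/2$. For $\lambda\in\mathcal L_B$, put

$$\nu(v)=\mu\big(\{\pi\in Z^*:(\lambda_{\pi(e)})_{e\in T}=v\}\big)\big/\mu(Z).$$

The common refinement $P'$ of $P$ and the level sets of $\lambda$ has more blocks than $P$. If the set in the numerator is nonempty, it lies in the $P'$-cell of a member of $Z^*$. Maximality thus gives $\nu(v)\le2^{-\gamma N}$, and Lemma 11 applies. Moreover, for fixed $\alpha$ and $\beta$,

$$\big|\mathbb E_0[b\mathbf 1_{Z^*}\omega^{\lambda\cdot z}]\big|=\mu(Z)|\hat\nu(\alpha)|.$$

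Multiply by $a$, average over $\alpha$ and $\beta$, and use Lemma 7b. This gives

$$\mathbb E_0[ab\mathbf 1_{Z^*}D\mid T]\ge-p^m\mu(Z)\big(\kappa_N\mathbb E[a\mid T]+2^{-N}\big).$$

d) *Summation.* For each $T$ in c), the sets $Z^*$ partition the maps, and the sum of $\mu(Z)$ over all pairs $(P,Z)$ is at most $m^m\mathbb E_0b$. For exposed sets we use $|D|\le p^m$ and (11). Altogether,

$$\mathbb E_0[abD]\ge-(pm)^m\big(\kappa_N\,\mathbb Ea\,\mathbb E_0b+2^{-N}\big)-p^mmM^{\varepsilon/2}\Big/\binom Ns.$$

By the law of large numbers, at least half of all maps satisfy the condition on the fibers when $N$ is large. Dividing by their proportion turns $\mathbb E_0$ into $\mathbb E$ and at most doubles the additive terms. For large $t$ we have $(pm)^m\kappa_N\le1/(4m)$. Finally, $2^{-N}\le1/\binom Ns$ and (10) show that (8) holds with $\xi=M^{\varepsilon/2-1+o(1)}$, which is at most $M^{\varepsilon-1}/(8m)$ for large $t$. ∎

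The two ranges together give our main result.

**Theorem 13.** For every $\varepsilon\in(0,1)$ there are constants $C$ and $t_0$ such that the following statements hold, with $M=M(k,t)$.

a) For every graph and every $1\le t\le k-1$, some relaxation of size at most $CM^{1+\varepsilon}n^C$ has its projection inside $\mathcal P_t$.

b) Whenever $t_0\le t\le k-1$, there is a graph with $k$ clusters and $n\le M^\varepsilon$ with the following property. For every relaxation of size less than $M^{1-\varepsilon}$, there are nonnegative integer edge costs for which its bound is more than $1/2$ below that of $\mathcal P_t$.

c) The polytopes $\mathcal P_{GST}$ are projections of systems of size $(2+\varepsilon)^kn^{O(1)}$. There is no constant $C'$ for which they are all projections of systems of size $O((2-\varepsilon)^kn^{C'})$.

**Proof.**

a) This is Proposition 5.

b) Take $\tau$ from Proposition 10. Use that proposition if $t\le\tau k$, and Proposition 12 otherwise. If $R<M^{1-\varepsilon}$, then $R+1<2M^{1-\varepsilon}=1/(4m\xi)$. By Proposition 8, the bound of the relaxation is below $s+\frac12$ for some cost vector of the test. By Lemma 6, the bound of $\mathcal P_t$ is at least $s+1$.

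c) For $t=k-1$ we have $M=2^{k-1}$ and $\mathcal P_t=\mathcal P_{GST}$. Apply a) and b) with a smaller parameter $\varepsilon'$. For the first claim take $2^{1+\varepsilon'}\le2+\varepsilon$. For the second take $1-\varepsilon'>\log(2-\varepsilon)+C'\varepsilon'$ and let $k$ grow. ∎

## 8 Conclusion

The comparison of [4] now continues to the convex hull:

$$\mathcal P_{GST}=\mathcal P_{k-1}\subseteq\dots\subseteq\mathcal P_2\subseteq\mathcal P_1=\mathcal P_{mflow}=\mathcal P_{fcut}=\mathcal P_{ucsub}=\mathcal P_{dcsub}.$$

Up to factors $M^{\varepsilon}$ and a fixed power of $n$, the worst-case size needed to match level $t$ is $M(k,t)$. For example, level 2 already improves strictly on all eight formulations, with $O(k^2|E|)$ inequalities.

The lower bound concerns linear programs chosen before the costs are known. It is asymptotic in $t$, so it does not determine the best size at a particular small level. When $t$ is proportional to $k$, our graphs have exponentially large clusters, and we leave open whether base 2 is also needed for clusters of polynomial size. We have not determined the first levels at which the inequalities of [5, 6] are implied.

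## References

[1] S.O. Chan, J.R. Lee, P. Raghavendra, D. Steurer, *Approximate Constraint Satisfaction Requires Large LP Relaxations*, Journal of the ACM 63 (2016).

[2] S.E. Dreyfus, R.A. Wagner, *The Steiner Problem in Graphs*, Networks 1 (1971), pp. 195–207.

[3] A.E. Feldmann, A. Rai, *On Extended Formulations for Parameterized Steiner Trees*, Proceedings of IPEC (2021), Article 18.

[4] C. Feremans, M. Labbé, G. Laporte, *A Comparative Analysis of Several Formulations for the Generalized Minimum Spanning Tree Problem*, Report CRT-2000-40 (2000); Networks 39 (2002), pp. 29–34.

[5] C. Feremans, M. Labbé, G. Laporte, *The Generalized Minimum Spanning Tree Problem: Polyhedral Analysis and Branch-and-Cut Algorithm*, Networks 43 (2004), pp. 71–86.

[6] C. Feremans, M. Labbé, A.N. Letchford, J.J. Salazar-González, *Generalized Network Design Polyhedra*, Networks 58 (2011), pp. 125–136.

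[7] B. Filipecki, M. Van Vyve, *Stronger Path-Based Extended Formulation for the Steiner Tree Problem*, Networks 75 (2020), pp. 3–17.

[8] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, *Exponential Lower Bounds for Polytopes in Combinatorial Optimization*, Journal of the ACM 62 (2015).

[9] S. Fiorini, K. Pashkovich, *Uncapacitated Flow-Based Extended Formulations*, arXiv:1306.3119 (2013).

[10] B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, X. Wang, *Dynamic Programming for Minimum Steiner Trees*, Theory of Computing Systems 41 (2007), pp. 493–500.

[11] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman, *Rectangles Are Nonnegative Juntas*, SIAM Journal on Computing 45 (2016).

[12] M. Göös, T. Pitassi, T. Watson, *Query-to-Communication Lifting for BPP*, SIAM Journal on Computing 49 (2020).

[13] D. Grigoriev, *Linear Lower Bound on Degrees of Positivstellensatz Calculus Proofs for the Parity*, Theoretical Computer Science 259 (2001), pp. 613–622.

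[14] M. Hajiaghayi, C. Yun, *Tight Approximation Bounds for Group Steiner Tree and Directed Steiner Tree*, arXiv:2612.22610 (2026).

[15] D. Haussler, P.M. Long, *A Generalization of Sauer's Lemma*, Journal of Combinatorial Theory A 71 (1995), pp. 219–240.

[16] P.K. Kothari, R. Meka, P. Raghavendra, *Approximating Rectangles by Juntas and Weakly-Exponential Lower Bounds for LP Relaxations of CSPs*, arXiv:1610.02704 (2016).

[17] R.K. Martin, R.L. Rardin, B.A. Campbell, *Polyhedral Characterization of Discrete Dynamic Programming*, Operations Research 38 (1990), pp. 127–138.

[18] Y.S. Myung, C.H. Lee, D.W. Tcha, *On the Generalized Minimum Spanning Tree Problem*, Networks 26 (1995), pp. 231–241.

[19] T. Polzin, S. Vahdati Daneshmand, *A Comparison of Steiner Tree Relaxations*, Discrete Applied Mathematics 112 (2001), pp. 241–261.

[20] T. Rothvoss, *The Matching Polytope Has Exponential Extension Complexity*, Journal of the ACM 64 (2017).

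[21] M. Siebert, S. Ahmed, G. Nemhauser, *A Linear Programming Based Approach to the Steiner Tree Problem with a Fixed Number of Terminals*, arXiv:1812.02237 (2018).

[22] M. Yannakakis, *Expressing Combinatorial Optimization Problems by Linear Programs*, Journal of Computer and System Sciences 43 (1991), pp. 441–466.
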